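# Sharp Learning-Rate Limits for Interpolatron on Smooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolatron (Xie et al., 2018) takes as its next iterate a fixed convex combination of the last $k$ gradient steps. Its authors showed convergence for strongly convex objectives and left the nonconvex case open. We settle that case for a constant learning rate $\beta$ and $\eta$-smooth objectives that are bounded below, in unrestricted dimension, except at one critical value of $\beta\eta$. Every aperiodic vector of mixing coefficients has such a value $b^*>0$, which we characterize. Below it, the mean squared gradient is $O(1/T)$ plus a term proportional to the mean squared gradient error. Above it, the method can be trapped by an attracting cycle of nonstationary points, even with exact gradients and a constant initial history. We compute $b^*$ exactly for all five fixed coefficient vectors used by Xie et al. It is as small as $1/9$, whereas their convex theorem allows every $\beta\eta<2$. We also show that the supremum of $b^*$ over $k$-step schemes lies between $2k-9$ and $2k+1$. Interpolation can therefore raise the safe learning rate about $k$-fold, but we show that it can at most double the safe effective learning rate, and that this factor is sharp.

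## 1. Introduction

Training a neural network amounts to solving
$$\min_{x\in\mathbb R^d} f(x)$$
for a nonconvex $f$. The standard model assumes that $f$ is bounded below and $\eta$-smooth, meaning that $\nabla f$ is $\eta$-Lipschitz. In this model gradient descent drives the gradient to zero whenever its learning rate satisfies $0<\beta\eta<2$.

Xie et al. (2018) proposed to accelerate such problems by interpolation. Their method, Interpolatron, is
$$x_t=\sum_{j=1}^k\alpha_j\big(x_{t-j}-\beta[\nabla f(x_{t-j})+\varepsilon_{t-j}]\big),\qquad t\ge1. \tag{1}$$
Here $\alpha_j\ge0$, $\sum_j\alpha_j=1$, and $\varepsilon_t$ is the error of the mini-batch gradient. For strongly convex $f$ and exact gradients, their Theorem 4 gives linear convergence for every $\alpha$ and every $\beta\eta<2$. They leave open the nonconvex case, for which the method was designed.

Earlier work gives partial information. Written in terms of its gradient steps, (1) is a multi-step inertial method with negative inertia. Liang et al. (2016) give sufficient conditions for such methods on nonconvex problems, with learning rates below $1/\eta$. The same recursion appears in delayed feedback control. Linear stability results there imply that, on strongly convex quadratics, uniform coefficients allow $\beta\eta<k+1$ and the best coefficients allow $\beta\eta$ of order $k^2$ (Dmitrishin et al., 2015, 2018). These results do not locate the nonconvex limit.

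In this paper we locate it for every $\alpha$ and show that cycles are the only obstruction. The range $\beta\eta<2$ does not survive the loss of convexity: for a two-step scheme with $\alpha_1>0$, it remains valid exactly when $\alpha_1\ge1/3$. Four of the five coefficient vectors of Xie et al. lose part of it. Well-chosen coefficients, on the other hand, extend it to $2k+O(1)$, and no coefficients do better.

Our tools have a long history. The certificates below are nonconvex analogues of the multipliers of Zames and Falb (1968), which Lessard et al. (2016) brought to optimization. The continuation argument follows Megretski and Rantzer (1997). Kharitenko and Scherer (2024) proved that a multiplier test is exact for slope-restricted feedback systems when the dimension is unrestricted. Robust cycles built from roots of unity were used by Goujaud et al. (2023) against the heavy ball method on strongly convex functions; see also Pasechnyuk-Vilensky and Takáč (2026). Those works measure convergence to a fixed equilibrium. Here there may be many stationary points or none, and the iterates may be unbounded. The resulting drift has to be controlled in the convergence proof, and it is also what lets us close a counterexample into a finite cycle.

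Section 2 states the general theorem, and Section 3 explains the mechanism behind it. Section 4 gives the explicit limits, and Section 5 concludes. All proofs are in the appendices.

## 2. The Critical Learning Rate

Call $\alpha$ *aperiodic* if $\gcd\{j:\alpha_j>0\}=1$. If the gcd is $p>1$, then (1) consists of $p$ independent runs of a shorter aperiodic scheme. We therefore assume aperiodicity throughout. Put
$$A(w)=\sum_{j=1}^k\alpha_jw^j,\qquad \bar k=\sum_{j=1}^k j\alpha_j .$$
For $b>0$, an integer $j\ne0$ and $\omega\in(0,\pi]$, write $A=A(e^{i\omega})$ and define
$$\sigma_j^b(\omega)=\frac{\big(b|A|^2-b^{-1}|1-A|^2\big)(1-\cos j\omega)-2\,\mathrm{Im}A\,\sin j\omega}{1-\cos\omega}. \tag{2}$$
This function extends continuously to $\omega=0$, with $\sigma_j^b(0)=bj^2-4\bar kj$.

We say that $b$ is *certified* if there are numbers $m_j\ge0$, finitely many of them nonzero, such that
$$\sum_{j\neq0} m_j\sigma_j^b(\omega)<0\quad\text{for all }\omega\in[0,\pi]. \tag{3}$$
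Let $b^*(\alpha)$ be the supremum of the certified values.

**Theorem 1** *For every aperiodic $\alpha$ we have $0<b^*(\alpha)<\infty$, and the following hold.*

*(i) If $0<\beta\eta<b^*(\alpha)$, there is a constant $C=C(\alpha,\beta\eta)$ such that*
$$\sum_{t=0}^T\|\nabla f(x_t)\|^2\le C\Big(\frac{f(x_0)-\inf f}{\beta}+\frac1{\beta^2}\sum_{j=1}^{k-1}\|x_{-j}-x_0\|^2+\sum_{t=1-k}^{T-1}\|\varepsilon_t\|^2\Big).$$
*This holds in every dimension, for every $\eta$-smooth $f$ that is bounded below, and for all initial histories, errors and $T\ge0$.*

*(ii) If $\beta\eta>b^*(\alpha)$, there is a compactly supported, $\eta$-smooth, $C^\infty$ function on some $\mathbb R^d$ for which (1) with exact gradients has an attracting cycle containing no stationary point. The set of initial histories attracted to it is open and contains a constant history $x_{1-k}=\dots=x_0$.*

Part (i) holds for each realization of the errors. For mini-batches of size $M$ with $\mathbb E\|\varepsilon_t\|^2\le s^2/M$, it bounds the expected mean squared gradient by $O(1/T+s^2/M)$.

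## 3. Motivation and Explanation

This section is informal, and the proofs do not depend on it.

Consider $\alpha=(a,1-a)$ with small $a>0$, as in the experiments of Xie et al. The even and odd iterates are then two weakly coupled copies of gradient descent. A period-two orbit $x,x',x,x',\dots$ satisfies
$$\nabla f(x)=-\nabla f(x')=\gamma(x'-x),\qquad \gamma=\frac{a}{\beta(1-2a)}.$$
These are the stationarity conditions of $f(x)+f(x')+\frac\gamma2\|x-x'\|^2$, an objective of the kind used in elastic averaging (Zhang et al., 2015).

For convex $f$ the two copies must coincide. For nonconvex $f$ they can rest on opposite sides of a ridge, with the coupling holding each away from its own local minimum. This needs a ridge of curvature at least $2\gamma$, so it becomes possible at $\beta\eta=2a/(1-2a)$.

More generally, the iterates can rotate at frequency $\omega$. The number $\sigma_j^b(\omega)$ measures the room left in the smoothness inequality between two such iterates $j$ steps apart. When rotations take place in orthogonal planes, these amounts add. A mixture of frequencies can thus be a trajectory even if no single frequency can, and (3) rules out all mixtures at once. The uniform mixture, in which the gradient steps perform a random walk, limits every $k$-step scheme to $\beta\eta\le2k+1$.

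## 4. Examples

### 4.1 Two-Step and Three-Step Schemes

**Theorem 2** *Let $a_0=(7-\sqrt{17})/8\approx0.36$. Then*
$$b^*(a,1-a)=\begin{cases}2a/(1-2a),&0<a\le a_0,\\ 1+1/(1-a),&a_0\le a\le1/2,\\ 2a/(2a-1),&4/5\le a\le1.\end{cases}$$
*Moreover, $b^*(0.1,0.3,0.6)=(\sqrt{129}-3)/6$.*

Table 1 lists all the fixed coefficient vectors that appear in the experiments of Xie et al.

Table 1: Critical values of $\beta\eta$

| $\alpha$ | $b^*(\alpha)$ |
|---|---|
| $(0.05,0.95)$ | $1/9$ |
| $(0.1,0.9)$ | $1/4$ |
| $(0.25,0.75)$ | $1$ |
| $(0.5,0.5)$ | $3$ |
| $(0.1,0.3,0.6)$ | $1.3929\ldots$ |

The first four rows come from their sensitivity study, in which the training loss depended little on $\alpha$. The worst-case limit varies by a factor of 27 over the same rows. The observed insensitivity must therefore come from properties of those problems beyond smoothness.

### 4.2 The Best Mixing Coefficients

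Where the gradient is a constant $g$, the increments of (1) with exact gradients tend to $-\beta g/\bar k$. We call $\beta/\bar k$ the *effective learning rate*. It determines how quickly a long flat region is crossed.

**Theorem 3** *Let $\alpha$ range over aperiodic vectors of $k$ mixing coefficients.*

*(i) Every $\alpha$ satisfies $b^*(\alpha)\le\min\{4\bar k,\ 1+2/\|\alpha\|_2^2\}$.*

*(ii) If $\alpha_1\ge\dots\ge\alpha_k$, then $b^*(\alpha)\ge1+1/\alpha_1$. For uniform coefficients, $b^*(\alpha)=k+1$.*

*(iii) For every $k$,*
$$2k-9\le\sup_\alpha b^*(\alpha)\le2k+1 .$$
*Moreover, $\sup_\alpha b^*(\alpha)/\bar k\to4$ as $k\to\infty$.*

Uniform coefficients have the same limiting effective learning rate $2/\eta$ as gradient descent. The coefficients constructed for (iii) are constant except for at most nine entries at each end. As $k$ grows, this small change doubles the limit to the optimal value $4/\eta$.

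Theorems 2 and 3(ii) together show that, for $a>0$, we have $b^*(a,1-a)\ge2$ exactly when $a\ge1/3$.

## 5. Concluding Remarks

We have determined how far the convergence theorem for Interpolatron extends to smooth nonconvex objectives. Nonincreasing coefficients keep the whole range $\beta\eta<2$. Coefficients that favor older steps can lose almost all of it, and the best coefficients reach $2k+O(1)$.

These are worst-case results for constant coefficients and a constant learning rate, so they do not contradict the reported experiments. Theorem 1 does not decide the boundary case $\beta\eta=b^*$. For two-step schemes with $1/2<a<4/5$, we have the general characterization and the bound $b^*\ge1+1/a$, but no closed form.

## Appendix A. Proof of Convergence

Replacing $f$ and $\varepsilon_t$ by $\beta f$ and $\beta\varepsilon_t$, we assume from now on that $\beta=1$. The smoothness constant of $f$ is then the original $\beta\eta$.

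For triples $p=(x,g,F)$ and $p'=(x',g',F')$, define the *slack*
$$S_b(p,p')=b\|x'-x\|^2-b^{-1}\|g'-g\|^2+2\langle g+g',x'-x\rangle-4(F'-F).$$
Slack is additive under orthogonal sums of triples, where the values $F$ are added. The *triple of $f$ at $x$* is $(x,\nabla f(x),f(x))$. We use the following extension theorem.

**Lemma 4** (Wells, 1973; Le Gruyer, 2009) *A family of triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ consists of triples of one $b$-smooth function on $\mathbb R^d$ if and only if $S_b(p,p')\ge0$ for all ordered pairs in the family.*

If the family is bounded, the function can be taken compactly supported. Indeed, adding the triples $(x,0,0)$ with $\|x\|\ge R$ keeps all slacks nonnegative when $R$ is large.

To connect slack with (2), identify $\mathbb C$ with $\mathbb R^2$ and consider
$$y_t=e^{-i\omega t},\qquad x_t=\sum_j\alpha_jy_{t-j}=Ay_t,\qquad g_t=x_t-y_t,\qquad p_t=(x_t,g_t,0).$$
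Since $(1+e^{ij\omega})(e^{-ij\omega}-1)=-2i\sin j\omega$, we have
$$\langle g_t+g_{t+j},x_{t+j}-x_t\rangle=-2\,\mathrm{Im}A\,\sin j\omega .$$
Hence
$$S_b(p_t,p_{t+j})=|1-e^{i\omega}|^2\,\sigma_j^b(\omega). \tag{4}$$

Next let $B(w)=(1-A(w))/(1-w)=\sum_{i<k}B_iw^i$, so that $B(1)=\bar k$. If $|w|\le1$ and $A(w)=1$, then $w^j=1$ whenever $\alpha_j>0$, and aperiodicity gives $w=1$. Thus $B$ has no zero in the closed unit disk. The function $K=A/B$ has summable Taylor coefficients, with $K(0)=0$ and $K(1)=1/\bar k$.

Power series act on sequences by convolution. We write $\|\cdot\|$ for the $\ell_2$ norm of a sequence, $\|\cdot\|_T$ for its norm over times $t\le T$, and $\|K\|_1$ for the $\ell_1$ norm of the coefficients of $K$.

Put $g_t=\nabla f(x_t)$ for $t\ge0$ and $v_t=x_t-x_{t-1}$ for $t\ge1$, and set both sequences to zero at earlier times. Iteration (1) reads
$$\sum_iB_i(x_{t-i}-x_{t-i-1})=-\sum_j\alpha_j\big(\nabla f(x_{t-j})+\varepsilon_{t-j}\big).$$
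Collecting the errors and the terms from the initial history, and applying $1/B$, gives
$$v_t=-(Kg)_t+e_t,\qquad t\ge1. \tag{5}$$
Let $\Delta=f(x_0)-\inf f$. If $f$ is $b$-smooth, then $\|g_0\|^2\le2b\Delta$, and so
$$\|e\|^2\le C\Big(\Delta+\sum_{j=1}^{k-1}\|x_{-j}-x_0\|^2+\sum_t\|\varepsilon_t\|^2\Big). \tag{6}$$
In this appendix, constants depend only on $\alpha$, $b$ and the chosen multipliers $m_j$.

We now study (5) for arbitrary $x_0$, arbitrary $e\in\ell_2$ and $f$ bounded below. Because $K(0)=0$, it determines $x_t$ from $x_0,e_1,\dots,e_t$.

**Lemma 5** *There is $\delta_0=\delta_0(\alpha)>0$ such that $g\in\ell_2$ whenever $f$ is $\delta_0$-smooth.*

**Proof** We use the usual auxiliary sequence for momentum methods. Write $K(w)=w/\bar k+(1-w)K_1(w)$, where $K_1$ has summable coefficients and $K_1(0)=0$. Put $z_t=x_t+(K_1g)_t$. Then $z_0=x_0$ and $z_{t+1}-z_t=-g_t/\bar k+e_{t+1}$. If $f$ is $\delta$-smooth,
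$$f(z_{t+1})-f(z_t)\le\langle g_t,z_{t+1}-z_t\rangle+\delta\|z_t-x_t\|\,\|z_{t+1}-z_t\|+\tfrac\delta2\|z_{t+1}-z_t\|^2 .$$
Summing over $0\le t\le T$ gives
$$\|g\|_T^2/\bar k\le\Delta+\|g\|_T\|e\|+C(\alpha)\,\delta\,\big(\|g\|_T^2+\|e\|^2\big).$$
For small $\delta$ this bounds $\|g\|_T$ uniformly in $T$. ∎

**Lemma 6** *Let $b$ be certified. There is $C_0$ such that, if $f$ is $b$-smooth and $g\in\ell_2$, then $\|g\|\le C_0(\sqrt\Delta+\|e\|)$.*

**Proof** By (5), $v\in\ell_2$. In this proof only, set $x_t=x_0$ for $t<0$. Let $p_t=(x_t,g_t,f(x_t))$ for all $t\in\mathbb Z$, and consider
$$\Sigma_T=\sum_jm_j\sum_{t\le T}S_b(p_t,p_{t+j}).$$

Terms with both times nonnegative are nonnegative by Lemma 4. Terms with both times negative vanish. The remaining terms are bounded in number and involve only a bounded range of times. On that range, (5) and smoothness give $\|g_t\|+\|x_t-x_0\|\le C(\sqrt\Delta+\|e\|)$ by induction, and hence $|f(x_t)-f(x_0)|\le C(\Delta+\|e\|^2)$. Therefore
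$$\Sigma_T\ge-C(\Delta+\|e\|^2).$$

Since $g_t$ and $v_t$ tend to zero, so does $f(x_{t+1})-f(x_t)$. The function values in $\Sigma_T$ thus telescope to
$$-4\Big(\sum_jjm_j\Big)\big(f(x_T)-f(x_0)\big)+o(1).$$
Condition (3) at $\omega=0$ gives $\sum_jjm_j>0$, so this is at most $C\Delta+o(1)$.

The other terms of $\Sigma_T$ converge to a bounded quadratic form $Q(v,g)$ on $\ell_2\times\ell_2$, because $x_{t+j}-x_t$ is a signed sum of $|j|$ increments. We conclude that
$$Q(v,g)\ge-C(\Delta+\|e\|^2).$$

Let $\hat g(\omega)=\sum_tg_te^{i\omega t}$. Parseval's identity and the computation behind (4) give
$$Q(-Kg,g)=\frac1\pi\int_0^\pi\sum_jm_j\sigma_j^b(\omega)\,\frac{\|\hat g(\omega)\|^2}{|B(e^{i\omega})|^2}\,d\omega\le-c_0\|g\|^2$$
for some $c_0>0$. Finally, $|Q(v,g)-Q(-Kg,g)|\le C\|e\|(\|g\|+\|e\|)$ by (5). The last three inequalities imply the claim. ∎

**Proof of Theorem 1(i)** Fix a certified $b\ge\beta\eta$. Call $\theta\in(0,b]$ *good* if $g\in\ell_2$ for every $\theta$-smooth $f$ bounded below, every $x_0$ and every $e\in\ell_2$. Small values are good by Lemma 5.

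Let $\theta$ be good, put $\gamma=1/(2C_0\|K\|_1)$, and let $f$ be $(1+\gamma)\theta$-smooth. Its trajectory also solves (5) for $\tilde f=f/(1+\gamma)$, with gradients $\tilde g=g/(1+\gamma)$ and input $\tilde e=e-\gamma K\tilde g$. Setting $\tilde e$ to zero after time $T$ does not change the trajectory up to time $T$. Since $\theta$ is good, Lemma 6 applies to the modified trajectory and gives
$$\|\tilde g\|_T\le C_0(\sqrt\Delta+\|e\|)+\tfrac12\|\tilde g\|_T .$$
Hence $\min\{b,(1+\gamma)\theta\}$ is good.

After finitely many repetitions, $b$ is good. Now set $\varepsilon_t=0$ for $t\ge T$, which does not change $x_0,\dots,x_T$, and combine Lemma 6 with (6). ∎

## Appendix B. Proof of Nonconvergence

Put $\rho_j(\omega)=|\sin(j\omega/2)|/\sin(\omega/2)$, with $\rho_j(0)=|j|$. Since $|A|+|1-A|\ge1$, for $b>b_0>0$ there is $c_1>0$ with
$$\sigma_j^b-\sigma_j^{b_0}\ge c_1\rho_j^2\quad\text{for all }j\neq0. \tag{7}$$

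Call a probability measure $\nu$ on $[0,\pi]$ an *obstruction at $b$* if $\int\sigma_j^b\,d\nu\ge0$ for all $j\ne0$.

**Lemma 7** *A value $b$ is certified if and only if there is no obstruction at $b$.*

**Proof** Integrating (3) rules out an obstruction. Conversely, suppose $b$ is not certified. The convex cone generated by the $\sigma_j^b$ in $C[0,\pi]$ then misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a nonzero positive measure that is nonnegative on the first cone. Normalize it. ∎

**Lemma 8** *Suppose $b_0$ is not certified and $b>b_0$. There are $N\ge2$ and an $N$-periodic sequence $y_t$ in some $\mathbb R^d$ such that*
$$\bar x_t=\sum_j\alpha_jy_{t-j},\qquad\bar g_t=\bar x_t-y_t,\qquad\bar p_t=(\bar x_t,\bar g_t,0)$$
*satisfy $\bar g_t\ne0$, and $S_b(\bar p_s,\bar p_t)>0$ whenever $s\not\equiv t\pmod N$.*

**Proof** Let $\Omega_N=\{2\pi l/N:1\le l\le N/2\}$. It suffices to find $N\ge2$ and a positive measure $\nu'$ on $\Omega_N$ with
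$$\int\sigma_j^b\,d\nu'>0\quad\text{for }1\le|j|\le N/2. \tag{8}$$
Indeed, let $y_t$ have one complex coordinate $\sqrt{\nu'(\{\omega\})}\,e^{-i\omega t}/|1-e^{i\omega}|$ for each $\omega\in\Omega_N$. By (4), $S_b(\bar p_t,\bar p_{t+j})=\int\sigma_j^b\,d\nu'$. Also $\|\bar g_t\|^2=\int|B|^2d\nu'>0$.

Let $\nu$ be an obstruction at $b_0$. Suppose first that $\int\rho_N^2\,d\nu=0$ for some $N\ge1$, and take the least such $N$. Then $N\ge2$, the measure $\nu$ is supported on $\Omega_N$, and (7) gives (8) with $\nu'=\nu$.

Otherwise, (7) gives $\int\sigma_j^b\,d\nu>0$ for every $j\ne0$. Only finitely many of the numbers $\sigma_j^b(0)$ are negative. We can therefore add to $\nu$ an atom of small mass $\gamma>0$ at $0$ and keep all these integrals positive. Move the mass of the resulting measure to nearest points of $\Omega_N$, and call the outcome $\nu_N$. The new atom moves to $2\pi/N$.

We have $|\mathrm{Im}A|\le2\bar k\sin(\omega/2)$, so the term of (2) containing $\mathrm{Im}A$ has absolute value at most $4\bar k\rho_j$. On some fixed interval $[0,\omega_0]$ this gives
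$$\sigma_j^b\ge\tfrac b2\rho_j^2-4\bar k\rho_j\ge\tfrac b4\rho_j^2-C .$$
On $[\omega_0,\pi]$ the $\rho_j$ are uniformly bounded, so $\sigma_j^b\ge-C$ there. In both bounds $C$ is independent of $j$.

For $|j|\le N/2$ we have $\rho_j(2\pi/N)\ge2|j|/\pi$. Thus, for large $N$,
$$\int\sigma_j^b\,d\nu_N\ge\gamma bj^2/\pi^2-(1+\gamma)C .$$
This is positive for $|j|>J$, where $J$ does not depend on $N$. For $1\le|j|\le J$ the integrals converge to positive limits as $N\to\infty$. So $\nu_N$ satisfies (8) for large $N$. ∎

It remains to make the cycle attracting and to reach it from a constant history. For the second task we add one coordinate that acts as a clock, and we turn the oscillation on slowly.

**Lemma 9** *Under the hypotheses of Lemma 8, there is a $b$-smooth function with the properties in Theorem 1(ii).*

**Proof** Fix $0<\delta\le\min\{1/2,b/2,\delta_0\}$. On a small ball around each $\bar x_t$, take the triples of the quadratic
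$$\langle\bar g_t,x-\bar x_t\rangle+\tfrac\delta2\|x-\bar x_t\|^2 .$$
Call this family $\mathcal C$. Within one ball its slacks are nonnegative by Lemma 4. Between different balls they are positive by Lemma 8 and continuity, if the radius is small. Below, $T\ge k$ is a large integer, and constants do not depend on $T$.

*The clock.* Let $h:\mathbb R\to\mathbb R$ satisfy $h(0)=0$ and $h'(r)=\delta\max\{-1,\min\{r,1\}\}$. Run (1) on $h$ from the constant history $r_0=1+4T\delta$.

The map $r\mapsto r-h'(r)$ is nondecreasing and sends each $r\ge0$ into $[0,r]$. By induction, $r_t$ is nonnegative and nonincreasing, and each step has length at most $\delta$. In particular $r_t\ge1$ for $t\le4T$. By Lemma 5, $r_t\to0$.

For $1\le t\le4T$, the step $r_{t-1}-r_t$ equals $\delta$ times the sum of the first $t$ Taylor coefficients of $1/B$. These sums tend to $1/\bar k$. For large $T$, the steps with $T/2\le t\le4T$ therefore have length at least $\delta/(2\bar k)$. It follows that, for some $c_2>0$,
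$$r_s-r_t\ge c_2\min\{t-s,T\}\qquad\text{if }0\le s<t,\ s<3T,\ t>T. \tag{9}$$
Since $h$ is $\delta$-smooth, the slack $S_b$ between its triples at $r$ and $r'$ is at least $\frac b2|r-r'|^2$.

*The oscillation.* Put $\chi_t=\max\{0,\min\{t/T-1,1\}\}$ and
$$\tilde x_t=\sum_j\alpha_j\chi_{t-j}y_{t-j},\qquad\tilde g_t=\tilde x_t-\chi_ty_t,\qquad\tilde p_t=(\tilde x_t,\tilde g_t,0).$$
Then $\tilde p_t=0$ for $t\le T$, and $\tilde p_t=\bar p_t$ for $t\ge3T$. These triples are uniformly bounded. For $s\ne t$, the pair $(\tilde p_s,\tilde p_t)$ is within $C|t-s|/T$ of $(\chi_s\bar p_s,\chi_s\bar p_t)$, whose slack is $\chi_s^2S_b(\bar p_s,\bar p_t)\ge0$. Hence
$$S_b(\tilde p_s,\tilde p_t)\ge-C\min\{|t-s|,T\}/T. \tag{10}$$

*The function.* For $t\ge0$, let $P_t$ be the orthogonal sum of the triple of $h$ at $r_t$ and $\tilde p_t$. Let $\mathcal D$ consist of all orthogonal sums of a triple of $h$ at some $|r|\le1$ and a member of $\mathcal C$. For large $T$, all slacks in $\{P_t\}\cup\mathcal D$ are nonnegative, in both orders:

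- Within $\{P_t:t\le T\}$, and within $\{P_t:t\ge3T\}\cup\mathcal D$, both summands have nonnegative slack.
- For $P_s,P_t$ as in (9), put $n=\min\{t-s,T\}\ge1$. By (10), the slack is at least $\frac b2c_2^2n^2-Cn/T>0$.
- For $P_s$ with $s<3T$ and a member of $\mathcal D$, the clock coordinates differ by at least $r_s-r_{4T}\ge c_2T$. The slack is at least $\frac b2c_2^2T^2-C>0$.

Lemma 4 gives a compactly supported $b$-smooth $f$ with these triples. Since $\tilde x_t=\sum_j\alpha_j(\tilde x_{t-j}-\tilde g_{t-j})$, the run on $f$ from the constant history $(r_0,0)$ is $(r_t,\tilde x_t)$. It approaches the cycle $(0,\bar x_t)$, whose gradients $(0,\bar g_t)$ are nonzero.

Near each point of the cycle, the Hessian of $f$ is $\delta I$. Small deviations $\xi_t$ from the cycle therefore obey $\xi_t=(1-\delta)\sum_j\alpha_j\xi_{t-j}$. They stay small and tend to zero, so the cycle is attracting.

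Finally, convolve $f$ with a smooth radial probability density of small support. This preserves $b$-smoothness and compact support. It leaves the affine gradient near the cycle unchanged, and it changes the gradient elsewhere by a uniformly small amount. By continuity over finitely many steps, the run still enters the attracting neighborhood. The same continuity shows that the set of attracted histories is open. ∎

**Proof of the rest of Theorem 1** If $\beta\eta>b^*$, apply Lemma 9 with $b=\beta\eta$ and any $b_0\in(b^*,b)$. This proves (ii).

If some $b_0<\delta_0$ were not certified, Lemmas 8 and 4 would give a periodic run with nonzero gradients on a compactly supported $\delta_0$-smooth function. That contradicts Lemma 5, so $b^*\ge\delta_0>0$.

The point mass at $0$ is an obstruction at every $b\ge4\bar k$, so $b^*\le4\bar k$. ∎

## Appendix C. Proofs of the Explicit Limits

**Lemma 10** *(a) An obstruction at $b$ implies $b^*\le b$. In particular, if $A(e^{i\omega})$ is real and nonzero for some $\omega\in(0,\pi]$, then $b^*\le|1-1/A(e^{i\omega})|$.*

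*(b) If $\sum_jm_j\sigma_j^b\le0$ on $[0,\pi]$ for finitely many $m_j\ge0$ with $m_1>0$, then $b^*\ge b$.*

*(c) Let $b>1$ and*
$$\Xi(w)=\frac{b-1+(b+1)w-(b^2-1)(1-w)A(w)}{2b}. \tag{11}$$
*If $|\Xi|\le1$ on the unit circle, then $b^*\ge b$.*

**Proof** By (7), an obstruction at $b$ is an obstruction at all larger values. For the special case in (a), use the point mass at $\omega$. In (b), inequality (7) and $\rho_1=1$ show that all smaller values are certified.

For (c), let $w=e^{i\omega}\ne1$. Then
$$\frac{2b\,\Xi(w)}{1-w}=ib\cot\frac\omega2-1-(b^2-1)A,\qquad\frac{4}{|1-w|^2}=1+\cot^2\frac\omega2 .$$
Expanding the squared modulus of the first expression gives
$$|\Xi(w)|^2-1=\frac{b^2-1}{4b}\,|1-w|^2\,\sigma_1^b(\omega).$$
Now apply (b). ∎

**Proof of Theorem 2** Write $w=e^{i\omega}$, $u=\cos\omega$, and $P(u)=-b\sum_jm_j\sigma_j^b(\omega)$.

*Two steps.* Let $c=1-a$. Then $A=(a+2cu)w-c$. Thus $A=1-2a$ at $u=-1$. When $a\le1/2$, also $A=-c$ at $u_0=-a/(2c)$. Lemma 10(a) gives all three upper bounds.

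For the lower bounds, take $m_{\pm1}=(1\pm\ell/b)/2$ with $0<\ell\le b$. Then
$$P(u)=2(1-u)(1+c^2+2cu)-b^2(a^2+c^2+2acu)+2\ell(1+u)(a+2cu).$$
Its coefficient of $u^2$ is $4c(\ell-1)$, and
$$P(-1)=4a^2-b^2(1-2a)^2,\qquad P(1)=4\ell(1+c)-b^2 .$$
By Lemma 10(b), it suffices to make $P\ge0$ on $[-1,1]$. Note that $a=a_0$ corresponds to $4c^2=1+c$, and there $2a/(1-2a)=1+1/c$.

If $a\le a_0$, take $b=2a/(1-2a)$ and $\ell=\min\{b,1\}$. Then $P$ is concave and $P(-1)=0$. When $b\le1$, we have $P(1)=b(4+4c-b)>0$. When $b>1$, the value $P(1)=4(1+c)-b^2$ decreases in $a$ and vanishes at $a_0$. So $P\ge0$.

If $a_0\le a\le1/2$, take $b=1+1/c$ and $\ell=(1-c^2)/(c(3c-1))$. We have $\ell\ge1$ because $4c^2\le1+c$, and $\ell\le b$ because $c\ge1/2$. Moreover,
$$P(u)=\frac{\ell-1}{c}(a+2cu)^2,$$
since the two sides have the same coefficient of $u^2$ and agree at $u_0$ and at $1$.

If $a\ge4/5$, take $\ell=b=2a/(2a-1)$. Then $P$ is convex, $P(-1)=0$, and
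$$(1-2c)^2P'(-1)=2(1-c)(1-5c)+8c^3\ge0 .$$
So $P\ge0$ in this case too.

*Three steps.* Let $\alpha=(0.1,0.3,0.6)$ and $b=(\sqrt{129}-3)/6$, so that $b^2+b=10/3$. We have
$$A=q(u)w-0.3-1.2u,\qquad q(u)=2.4u^2+0.6u-0.5 .$$
At $u_0=-(b+1)/4$ we find $q(u_0)=0$ and $A=0.3b=1/(1+b)$. Lemma 10(a) gives $b^*\le b$.

For the lower bound, let $D=|1-A|^2-b^2|A|^2$, that is,
$$D(u)=1.6+3.4u-1.2u^2-4.8u^3-(b^2-1)(0.34+0.42u+0.24u^2).$$
Take $m_1=1$ and $m_2=\lambda/2$, where $\lambda=(15b+8)/13$. Then
$$P(u)=\big(1+\lambda(1+u)\big)D(u)+2b(1+u)(1+\lambda u)\,q(u).$$
Using $b^2+b=10/3$, one obtains $D(u_0)=0$, $D'(u_0)=0.4b-1$ and $q'(u_0)=-1.2b-0.6$. Hence $P(u_0)=0$ and
$$P'(u_0)=\lambda(2.4b-2)-(8-3.6b)=0 .$$
Thus $P(u)=(u-u_0)^2(q_2u^2+q_1u+q_0)$ exactly. Comparing the coefficients of $u^4$, $u^3$ and $1$ gives
$$4.1<q_2<4.3,\qquad1.5<q_1<1.7,\qquad7.5<q_0<7.7 .$$
The quadratic factor is positive on $[-1,1]$, and Lemma 10(b) applies. ∎

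**Proof of Theorem 3** (i) The bound $4\bar k$ was proved in Appendix B. For the other bound, let $\nu$ be the uniform measure on $[0,\pi]$.

For $j\ge1$, put $U_j=1+w+\dots+w^{j-1}$, so that $\rho_j=|U_j|$ and $\int\rho_j^2\,d\nu=j$. Both $A$ and $U_j$ have nonnegative coefficients, so Parseval's identity gives
$$X:=\int|AU_j|^2d\nu\ge j\|\alpha\|_2^2,\qquad\int|(1-A)U_j|^2d\nu\le j+X .$$
For $l\ge1$, with $\rho_0=0$, we also have
$$\int\frac{\sin l\omega\,\sin j\omega}{1-\cos\omega}\,d\nu=\frac12\int(\rho_{l+j}^2-\rho_{l-j}^2)\,d\nu=\min\{l,j\}.$$
Therefore, for $b\ge1$,
$$\int\sigma_{\pm j}^b\,d\nu\ge bX-\frac{j+X}{b}-2j\ge\frac jb\Big[(b^2-1)\|\alpha\|_2^2-1-2b\Big].$$
At $b=1+2/\|\alpha\|_2^2$ the bracket equals $1$. So $\nu$ is an obstruction, and Lemma 10(a) applies.

(ii) Take $b=1+1/\alpha_1$ in (11). The constant coefficient of $\Xi$ is positive and the coefficient of $w$ is zero. For $j\ge2$, the coefficient of $w^j$ is a positive multiple of $\alpha_{j-1}-\alpha_j\ge0$, where $\alpha_{k+1}=0$. The coefficients sum to $\Xi(1)=1$, so $|\Xi|\le1$ and Lemma 10(c) applies. For uniform coefficients, $A(e^{2\pi i/(k+1)})=-1/k$, and Lemma 10(a) gives the matching bound $k+1$.

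(iii) The upper bound follows from (i) and $\|\alpha\|_2^2\ge1/k$. For $k\le10$ the lower bound follows from (ii). For $k>10$ we construct $\Xi$ first and read $\alpha$ from it. Put
$$n=k-4,\qquad b=2n-1=2k-9,\qquad s=\frac{b-1}{2b}<\frac12 .$$
Let $W(w)=\sum_{j=0}^4(w/2)^j$ and
$$V(w)=(1-w)W(w)=1-\sum_{j=1}^5\kappa_jw^j,\qquad\kappa=\big(\tfrac12,\tfrac14,\tfrac18,\tfrac1{16},\tfrac1{16}\big).$$
On the unit circle,
$$|V|=\frac{|1-w|}{|1-w/2|}\,\Big|1-\frac{w^5}{32}\Big|\le\frac43\cdot\frac{33}{32}<\sqrt2 .$$
Define
$$\Xi(w)=sV(w)^2+w^n\big(1-sV(w)V(1/w)\big). \tag{12}$$
This is a polynomial of degree $k+1$. On the unit circle, $|\Xi|\le s|V|^2+(1-s|V|^2)=1$.

We have $\Xi(0)=s$, $\Xi(1)=1$ and $\Xi'(1)=n=(b+1)/2$. Solving (11) for $A$ therefore gives a polynomial of degree $k$ with $A(0)=0$ and $A(1)=1$. If $\Xi_i$ are the coefficients of $\Xi$, those of $A$ are
$$\alpha_j=\frac{2b}{b^2-1}\Big(1-\sum_{i=0}^j\Xi_i\Big),\qquad1\le j\le k .$$

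We check that they are positive, setting $\kappa_j=0$ for $j>5$. The partial sums of the coefficients of $sV^2$ are the coefficients of $sVW$. For $j\ge1$ these are at most $s(W_j-\kappa_j)\le0$, where $W_j$ is the coefficient of $w^j$ in $W$.

The second term of (12) has nonnegative coefficients. Its coefficient of $w^n$ is the mean of $1-s|V|^2$ over the circle. For $j\ge1$, its coefficient of $w^{n\pm j}$ is $s(\kappa_j-\sum_i\kappa_i\kappa_{i+j})$, which is nonnegative because $\kappa$ is nonincreasing and sums to $1$. These coefficients sum to $1$, and that of $w^{k+1}$ is positive. Their partial sums up to any $j\le k$ are thus less than $1$.

So every $\alpha_j$ is positive, and $\alpha$ is aperiodic. Lemma 10(c) gives $b^*(\alpha)\ge2k-9$.

Finally, $\alpha_j=2b/(b^2-1)=1/k+O(k^{-2})$ for $10\le j\le k-10$, and the other coefficients are $O(1/k)$. Hence $\bar k=k/2+O(1)$ and $b^*(\alpha)/\bar k\ge4-O(1/k)$. Together with (i), this proves the last claim. ∎
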